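# The order of input singularity in prescribed time control of uncertain nonlinear systems and underactuated spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prescribed time controllers can reject matched disturbances without a singular input. This paper determines when this remains possible for unmatched disturbances, and how singular the input must be otherwise. For smooth, strongly accessible control-affine systems, a Lie bracket inequality is shown to be necessary and sufficient for local exact arrival under all small disturbances of Hölder order $r$, with an input of a given order at the prescribed time $t_f$. The inequality still suffices when the drift and input fields have small unknown smooth errors, provided that the possible plants satisfy it uniformly. For a controllable rigid spacecraft with $3-\ell$ torques, the result is global. If $r>\ell-1$, one controller reaches a given attitude and angular velocity from every initial state with torque $O((t_f-t)^{(r-2\ell)/(\ell+1)})$, without knowing the inertia, the torque axes or a disturbance bound. For a target at rest, this exponent is optimal, and arrival cannot be guaranteed if $r\le\ell-1$. The results assume exact continuous state measurement. They concern arrival at $t_f$, not remaining at the target afterwards.

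*Keywords*: prescribed time control; underactuated spacecraft; singularity; unmatched disturbances; Lie brackets.

## 1. Introduction

Docking and capture require a spacecraft to have a given attitude and angular velocity at a given instant. This requirement remains when a thruster fails or the inertia changes. After a failure, however, part of the disturbance acts in a direction in which no control torque is available.

Prescribed time control is designed for such deadlines. Song, Wang, Holloway and Krstic [1] treat normal-form systems with matched uncertainty. Chen, Ju, Wang and Li [2] combine the method with sliding mode control, keep the input bounded although the gain diverges, and apply it to a three-torque spacecraft with known inertia and a Lipschitz disturbance. Both works rely on the matching condition [3]. Krishnamurthy and Khorrami [4] allow further uncertainty under a triangular structure. Xie and Zhou [5] treat linear systems with bounded inputs, and Padmanabhan and Ornik [6] give sufficient conditions for constrained nonlinear systems with uncontrolled inputs. Limitations due to sampling, noise and finite gain are studied in [7]–[9]. The review [10] finds that estimation and approximation errors often reduce an exact guarantee to a practical one.

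For underactuated spacecraft, Crouch [11] characterizes controllability, and Coron and Keraï [12] construct stabilizing feedbacks for two torques, both without disturbances. With one torque, the system is not even small-time locally controllable at rest [13]. None of these works determines which disturbances a general nonlinear system can overcome at a prescribed time, or when an input singularity is unavoidable.

This paper answers both questions. Its contributions are the following.

1) For smooth, strongly accessible control-affine systems with small disturbances, a necessary and sufficient condition for local exact arrival is proved, for every order of disturbance smoothness and every integrable power-law input bound. The matching condition is the case of bounded measurable disturbances and bounded inputs.
2) An exact model is shown to be unnecessary. One controller works for all plants near the nominal one that satisfy the condition uniformly. The errors in the drift and input fields need no parametrization and need not vanish at the target.
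3) For controllable rigid spacecraft with unknown inertia and torque axes, one global controller attains the best possible torque order for a target at rest. Arrival at rest with bounded torque requires exactly 0, 2 or 4 bounded derivatives of the disturbance when there are 3, 2 or 1 torques.

The proofs use several earlier ideas: weighted brackets and their scaled norms [14], [15], universal inputs [16], the return method [17], periodically updated open-loop controls [18], replanning on shrinking intervals [6], and the selection of models consistent with the data [19]. The main new step shows that every consistent model is accurate in the same scaled norm that measures the remaining control authority.

Section 2 formulates the problem. Section 3 proves the general results, Section 4 treats the spacecraft, and Section 5 concludes.

## 2. Problem statement and preliminaries

*2.1 Spacecraft attitude dynamics*

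A rigid spacecraft with $m\in\{1,2,3\}$ body-fixed torques obeys

$$\dot R=Rw^\times,\qquad J\dot w=-w^\times Jw+Bu+d, \tag{1}$$

where $R\in SO(3)$ is the attitude, $w$ is the angular velocity, $J=J^T>0$ is the inertia, $B\in\mathbb R^{3\times m}$ contains the torque axes, and $d\in\mathbb R^3$ is the disturbance. Write the second equation as

$$\dot w=Q(w,w)+\sum_{i=1}^m b_iu_i+\bar d. \tag{2}$$

Here $Q$ is the symmetric bilinear map with $Q(w,w)=-J^{-1}w^\times Jw$, the $b_i$ are the columns of $J^{-1}B$, and $\bar d=J^{-1}d$.

**Assumption 1.** The $b_i$ are linearly independent, and no proper subspace $V$ containing them satisfies $Q(V,V)\subset V$.

Such a subspace would be invariant when $d=0$, so its absence is necessary for controllability. The aim is to achieve $R(t_f)=R_f$ and $w(t_f)=w_f$ exactly.

*2.2 Preliminary*

Consider the system

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i+\sum_{j=1}^{n_d}e_j(x)d_j=f+gu+ed, \tag{3}$$

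whose vector fields are smooth near $x_f\in\mathbb R^n$. Fix $r\ge0$ and $\theta>0$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** (Disturbance of order $r$): For $r=0$, let $\|d\|_r=\|d\|_\infty$ and $p_d=0$. For $r>0$, put $\nu=\lceil r\rceil-1$. Let $\|d\|_r$ be the largest of the supremum norms of $d,\dots,d^{(\nu)}$ and the Hölder constant of $d^{(\nu)}$ with exponent $r-\nu$. Let $p_d$ be the Taylor polynomial of $d$ of degree $\nu$ at $t_f$.

In both cases,

$$|d(t)-p_d(t)|\le\|d\|_r(t_f-t)^r. \tag{4}$$

The disturbance class of [2] corresponds to $r=1$.

**Definition 2.** (Causal controller): For a given initial state, a causal controller assigns to each disturbance an input that is locally integrable before $t_f$. Disturbances that agree up to a time $t$ must produce inputs that agree up to $t$.

This covers well-posed deterministic dynamic feedback, disturbance observers, and direct measurement of the disturbance.

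**Definition 3.** (Prescribed time controllability): System (3) is *$(r,\theta)$-controllable at $x_f$* if there are $U,\varepsilon>0$ and $t_0\in[0,t_f)$ with the following property. For every target $y$ near $x_f$, some initial state $x(t_0)$ and some causal controller give $x(t_f)=y$ and

$$|u(t)|\le U(t_f-t)^{\theta-1} \tag{5}$$

for all $d$ with $\|d\|_r\le\varepsilon$.

Thus $\theta=1$ means a bounded input, while $\theta<1$ permits a singularity.

Let $p$ be an $\mathbb R^{n_d}$-valued polynomial of degree at most $\nu$, with $p=0$ if $r=0$. For $0<\tau\le1$, define vector fields on $(t,x)$-space by

$$Z_0=\tau\big(\partial_t+f+e\,p(t)\big),\qquad Z_i=\tau^\theta g_i,\qquad E_j=\tau^{r+1}e_j. \tag{6}$$

For a word $I=i_1\cdots i_k$ in the letters $0,\dots,m$ and a field $Y$ without a $\partial_t$-component, put

$$Y_I=[Z_{i_1},[\dots,[Z_{i_k},Y]\dots]],\qquad Y_\emptyset=Y,\qquad |I|=k.$$

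For $Y=Z_i$, this bracket is written $Z_{i,I}$.

**Assumption 2.** (Strong accessibility, [20]): For some $N_0$, the fields $Z_{i,I}$ with $1\le i\le m$ and $|I|\le N_0$ span $\mathbb R^n$ at $x_f$ when $p=0$.

Put $\kappa=\min(1,\theta)$ and $W=(N_0+1)\max(1,\theta)$, and fix an integer $N$ with $\kappa N\ge W+1$. For $\lambda\in\mathbb R^n$, define at each point

$$S(Y,\lambda)=\max_{|I|\le N}|\langle\lambda,Y_I\rangle|,\qquad H(\lambda)=\max_{1\le i\le m}S(Z_i,\lambda). \tag{7}$$

The quantity $H$ measures the control authority over a time $\tau$ in the direction $\lambda$. Assumption 2 gives

$$H(\lambda)\ge c\,\tau^W|\lambda| \tag{8}$$

for $(t,x,p)$ near $(t_f,x_f,0)$, uniformly over plants close to $(f,g)$ in $C^{N_0}$.

Call a field *scaled* if its derivatives of orders $0,\dots,2N+2$ are $O(\tau^\kappa)$. The fields in (6) are scaled. A bracket of between $N+1$ and $2N+2$ scaled fields is $O(\tau^{W+1})$, so its pairing with $\lambda$ is at most $C\tau H(\lambda)$. Such brackets are called *negligible*. In particular, the next condition does not depend on the choice of $N$.

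**Definition 4.** (Bracket condition): There are a constant $\Gamma$ and a neighborhood $\mathcal V$ of $(t_f,x_f,0)$ such that

$$|\langle\lambda,E_j\rangle|\le\Gamma H(\lambda) \tag{9}$$

for all $j$, all $\lambda$, all $\tau\in(0,1]$ and all $(t,x,p)\in\mathcal V$.

Two standard facts will be used. First, by the Jacobi identity, an iterated bracket containing a given field is a linear combination of right-nested brackets of the same fields that end in that field. Second, let $\gamma(s)=(t(s),x(s))$ solve $\gamma'=F_s(\gamma)$, where the $\partial_t$-component of $F_s$ is independent of $(t,x)$. Let $\lambda$ solve the adjoint equation $\lambda'=-(\partial_xF_s)^T\lambda$, formed with the $x$-components of $F_s$. Then

$$\frac{d}{ds}\langle\lambda,Y\rangle=\langle\lambda,[F_s,Y]\rangle \tag{10}$$

for every $Y$ without a $\partial_t$-component.

**Lemma 1.** Fix $q\ge1$. On $[0,1]$, consider

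$$\frac{d}{ds}z^a_I=\sum_{i=0}^qv_iz^a_{iI}+\omega^a_I,\qquad 0\le a\le q,\quad |I|\le N, \tag{11}$$

where words use the letters $0,\dots,q$, variables with longer words are zero, $v_0=1$ and $v=(v_1,\dots,v_q)$. There are a piecewise constant $v^*$ with $|v^*|\le1/2$ and a number $\rho\in(0,1/2)$ such that $\|v-v^*\|_\infty\le\rho$ implies

$$\sup_{[0,1]}|z|\le C\int_0^1\Big(\Big|\sum_{a=0}^qv_az^a_\emptyset\Big|+|\omega|\Big)ds. \tag{12}$$

**Proof.** First let $\omega=0$, and regard $\sum_av_az^a_\emptyset$ as an output. Consider piecewise constant inputs bounded by $1/2$ on intervals $[0,\sigma]$ with $\sigma<1$. Choose one that minimizes the dimension of the subspace of initial states with zero output, and take $z(0)$ in this subspace. By minimality, the output remains zero under every extension within the same input class.

We show by induction on $|I|$ that $z_I^a$ vanishes at the end of every extension, including the trivial one. Append a short interval with an arbitrary constant input $\bar v$. At the junction, $\sum_a\bar v_az^a_\emptyset=0$, so every $z^a_\emptyset$ vanishes there. If the claim holds for $I$, then $z_I^a$ vanishes throughout the appended interval. Differentiation gives $\sum_i\bar v_iz^a_{iI}=0$ at the junction, which proves the claim for every $iI$.

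Hence $z(\sigma)=0$, and so $z(0)=0$. Extend the input by zero to obtain $v^*$. The $L^1$-norm of the output is then a norm of $z(0)$, and variation of constants gives (12) for $v=v^*$. Changing the input by at most $\rho$ adds at most $C\rho\sup|z|$ to the right side. This term is absorbed when $\rho$ is small. ∎

When Lemma 1 is applied to a single family $z_I$, it is understood that $z^0=z$ and $z^a=0$ for $a\ge1$.

**Lemma 2.** (Chen–Strichartz expansion, [21], [22]): Let $X_0,\dots,X_q$ be smooth fields on a fixed ball, bounded by $\delta$ together with sufficiently many derivatives, depending on $N$. Let $\gamma'=\sum_av_aX_a(\gamma)$ on $[0,1]$, starting in the concentric half ball, with $\|v_a\|_{L^1}\le C$. For small $\delta$,

$$|\gamma(1)-\exp(Y)\gamma(0)|\le C\delta^{N+1}.$$

Here $Y$ is the sum of $\sum_a(\int v_a)X_a$ and a combination of brackets $[X_{a_1},[\dots,X_{a_k}]]$, $2\le k\le N$, with coefficients bounded by $C\prod_i\|v_{a_i}\|_{L^1}$.

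## 3. Main contribution

This section proves that the bracket condition is necessary when the model is known exactly, and sufficient even when it is not.

*3.1 The known model case*

Fix a smooth $\chi\ge0$ supported in $(0,1/2)$ with integral one. For $0<\sigma\le1$, put

$$\chi_\sigma(t)=c_0\sigma^r\chi\Big(\frac{t-t_f+\sigma}{\sigma}\Big). \tag{13}$$

Then $\|\chi_\sigma\|_r\le Cc_0$ and $\int\chi_\sigma=c_0\sigma^{r+1}$. No causal controller can react to this disturbance before $t_f-\sigma$.

**Theorem 1.** Under Assumption 2, if system (3) is $(r,\theta)$-controllable at $x_f$, then the bracket condition holds.

**Proof.** Fix $j$, and choose $c_0$ so that $\|\chi_\sigma\|_r\le\varepsilon/2$. Let $\eta\in(0,1)$ and $\sigma=\eta\tau$, and introduce one more letter by

$$Z_{m+1}=c_0\sigma^{r+1}e_j=c_0\eta^{r+1}E_j.$$

Let $G(\lambda)$ be the maximum of $|\langle\lambda,Z_{m+1,I}\rangle|$ over words of length at most $N$ in the enlarged alphabet. The definition of $H$ is unchanged. Below, $\tau$ is small and all constants are independent of $\eta$ and $\tau$. The argument has two parts.

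1) Let $p$ be small and let $y$ be near $x_f$. Compare the disturbance $p$ with the one obtained by adding $\chi_\sigma$ to its $j$-th component. The two trajectories coincide at $t_f-\sigma$, and both end at $y$. Following the first backwards and the second forwards gives a loop $\gamma'=\sum_{a=0}^{m+1}v_aZ_a$ based at $(t_f,y)$. By (5),

$$\int v_0=0,\qquad \|v_a\|_{L^1}\le C\eta^\kappa\quad(a\le m),\qquad \int v_{m+1}=\|v_{m+1}\|_{L^1}=1.$$

Let $Y$ be the field of Lemma 2. Its Lipschitz constant is small, so its time-one flow moves $(t_f,y)$ by at least $|Y(t_f,y)|/2$. Since the loop closes, $|Y(t_f,y)|\le C\tau^{W+1}$.

Every nonzero bracket of length at least two contains a letter $a\le m$. Its coefficient in $Y$ is therefore $O(\eta^\kappa)$. Its pairing with $\lambda$ is at most $CG$ if it contains $Z_{m+1}$, and at most $CH$ otherwise. With (8), this gives

$$|\langle\lambda,Z_{m+1}\rangle|\le C(\eta^\kappa+\tau)(H+G). \tag{14}$$

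A time shift only changes $p$, so (14) holds for all $(t,x,p)$ near $(t_f,x_f,0)$.

2) From a point in a smaller neighborhood, follow $\gamma'=\sum_{a=0}^{m+1}v^*_aZ_a$ for $0\le s\le1$, where $v^*$ is given by Lemma 1 with $q=m+1$. Let $\lambda$ be any adjoint solution. By (10), each pairing that enters $H$ or $G$ has derivative bounded by $C(H+G)$. Thus $H+G$ changes by at most a constant factor.

The variables $z_I=\langle\lambda,Z_{m+1,I}\rangle$ satisfy (11), where $\omega$ consists of negligible brackets. At the starting point, (12) and (14) yield

$$G\le C(\eta^\kappa+\tau)(H+G).$$

Fix $\eta$ and $\bar\tau$ so that $C(\eta^\kappa+\bar\tau)\le1/2$. Then $G\le H$ for $\tau\le\bar\tau$, which gives (9) with $\Gamma=(c_0\eta^{r+1})^{-1}$. For $\bar\tau\le\tau\le1$, (9) follows from (8) after enlarging $\Gamma$. ∎

*3.2 The uncertain model case*

Now $(f,g)$ is only a nominal model. The true fields $(\tilde f,\tilde g)$ are unknown, while $e$ is known. Replacing $g$ by $Ug/2$ changes $\Gamma$ by a constant factor, so the input may be normalized to $U=2$.

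Fix a small closed ball around $x_f$. A *candidate* is a triple $\mathcal M=(\hat f,\hat g,\hat d)$ such that $(\hat f,\hat g)$ is smooth and within $\varepsilon$ of $(f,g)$ in $C^{2N+2}$ on this ball, and $\|\hat d\|_r\le\varepsilon$ on $[t_0,t_f]$.

Take $v^*$ and $\rho$ from Lemma 1 with $q=m$. Put $\tau_k=2^{-k}\tau_0$ and $t_k=t_f-2\tau_k$. The control law is

$$u(t)=\tau_k^{\theta-1}(v^*+\varphi_k)\Big(\frac{t-t_k}{\tau_k}\Big),\qquad t_k\le t<t_{k+1}. \tag{15}$$

Each *correction* $\varphi_k$ is a step function on $L$ equal subintervals of $[0,1]$, with $\|\varphi_k\|_\infty\le\rho$. The integer $L$ is fixed in the proof. Every such input satisfies (5). Set $\varphi_0=0$, and perform two steps at each $t_k$ with $k\ge1$:

(a) Choose a candidate $\mathcal M_k$ that reproduces the measured trajectory on $[t_0,t_k]$ under the applied input.

(b) Choose $\varphi_k$ so that the trajectory predicted by $\mathcal M_k$, with all later corrections equal to zero, stays in the ball and reaches $y$ at $t_f$.

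**Theorem 2.** Let the nominal system satisfy Assumption 2 and the bracket condition with $\Gamma$ and $\mathcal V$. For every $U>0$ and every sufficiently small $\tau_0$, there are $\varepsilon>0$ and a nonempty open set $\Omega$ with the following property. Suppose that

- the true triple $(\tilde f,\tilde g,d)$ is a candidate;
- the true plant satisfies (9) with the same $\Gamma$ and $\mathcal V$;
- $x(t_0)\in\Omega$ and $|y-x_f|\le\varepsilon$.

Then steps (a) and (b) are always feasible, whichever choices were made earlier. The input satisfies (5), and $x(t_f)=y$.

Consequently, under Assumption 2, system (3) is $(r,\theta)$-controllable at $x_f$ if and only if the bracket condition holds.

**Proof.** Step (a) is feasible because the true triple is available. It remains to treat step (b).

Form (6) and (7) with the true plant and $p=p_d$. Constants will not depend on $k$, $\tau_0$, $\varepsilon$ or the candidates. All curves below start within $C\tau_0^\kappa$ of $(t_f,x_f)$ and have length $O(\tau_0^\kappa)$. For small $\tau_0$ and $\varepsilon$, they stay in the ball, and (8) and (9) hold along them.

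For a scaled field $Y$ without a $\partial_t$-component, define at each point

$$\|Y\|=\sup_{\lambda\ne0}\frac{S(Y,\lambda)}{H(\lambda)}.$$

This is a continuous function of the point. By the Jacobi identity, $[Z_{i,K},Y_I]$ is a signed sum of fields $Y_{I'}$ with $|I'|=|I|+|K|+1$. These either occur in $S$ or are negligible. Hence, for $|I|,|K|\le N$,

$$|\langle\lambda,[Z_{i,K},Y_I]\rangle|\le CS(Y,\lambda)+C\tau H(\lambda). \tag{16}$$

The argument has five parts.

1) *Transport along a curve.* Consider $\gamma'=\sum_{a=0}^mv_aZ_a+\xi$, where $v_0=1$ and $\xi(s)\in\mathbb R^n$. Put $\Lambda=\sum_{a=0}^m|v_a|$. Suppose that $\int\Lambda\,ds\le C$ and that, for some $\delta\le1$,

$$|\langle\lambda,\xi\rangle|\le\delta\Lambda H(\lambda)\quad\text{for all }\lambda. \tag{17}$$

Write $\xi=\sum\xi_{i,K}Z_{i,K}$ with the coefficients of least Euclidean norm. They are measurable and have the form $\xi_{i,K}=\langle\lambda_0,Z_{i,K}\rangle$ for some $\lambda_0$. Therefore

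$$\sum\xi_{i,K}^2=\langle\lambda_0,\xi\rangle\le\delta\Lambda\max|\xi_{i,K}|,$$

so $|\xi_{i,K}|\le\delta\Lambda$.

Regard these coefficients as functions of $s$ alone, and let $\lambda$ solve the adjoint equation of $F_s=\sum v_aZ_a+\sum\xi_{i,K}Z_{i,K}$. By (10) and (16), the variables $z_I=\langle\lambda,Y_I\rangle$ satisfy (11) with

$$|\omega|\le C\Lambda\big(\delta|z|+\tau H\big). \tag{18}$$

Taking $Y=Z_1,\dots,Z_m$ and applying Gronwall's inequality shows that $H$ changes by at most a constant factor. Every covector at $\gamma(s)$ belongs to an adjoint solution. A second application of Gronwall's inequality therefore gives

$$\|Y\|_{\gamma(s)}\le C\big(\|Y\|_{\gamma(0)}+\tau\big). \tag{19}$$

2) *The disturbance fields.* From any point under consideration, follow the curve of part 1 with $v=v^*$ and $\xi=0$. For $Y=E_j$, condition (9) gives $|z_\emptyset|\le\Gamma H$. Then (12) and (18) imply

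$$\|E_j\|\le C. \tag{20}$$

3) *The error of a consistent candidate.* For a candidate, define the scaled fields

$$\Delta_0=\tau\big(\hat f-\tilde f+e(p_{\hat d}-p_d)\big),\qquad\Delta_i=\tau^\theta(\hat g_i-\tilde g_i).$$

With $ds=dt/\tau$ and $v_i=\tau^{1-\theta}u_i$, its dynamics become

$$\gamma'=\sum_{a=0}^mv_a(Z_a+\Delta_a)+\sum_j\hat\beta_jE_j,\qquad\hat\beta=\tau^{-r}(\hat d-p_{\hat d}). \tag{21}$$

The true dynamics have the same form with $\Delta_a=0$ and $\beta=\tau^{-r}(d-p_d)$. By (4), $|\beta|,|\hat\beta|\le C\varepsilon$ whenever $t_f-t\le8\tau$.

Let $k\ge2$, and suppose that the candidate reproduces the trajectory on $[t_{k-2},t_{k-1}]$. Use the scale $\tau=\tau_{k-2}$, for which $v=v^*+\varphi_{k-2}$. Subtracting the two equations gives, almost everywhere along this trajectory,

$$\sum_av_a\Delta_a=\sum_j(\beta_j-\hat\beta_j)E_j.$$

By (9), part 1 applies to the true trajectory with $\delta=C\varepsilon$. Apply Lemma 1 to $z_I^a=\langle\lambda,(\Delta_a)_I\rangle$. The output is bounded by $C\varepsilon H$, so

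$$\sup|z|\le C(\varepsilon+\tau)\sup H+C\varepsilon\sup|z|.$$

Absorbing the last term yields

$$\|\Delta_a\|\le C(\varepsilon+\tau)\quad\text{at }(t_{k-1},x(t_{k-1})). \tag{22}$$

Dividing $\tau$ by four changes every bracket by a fixed factor. Thus (22) also holds for $\tau=\tau_k$, which is the scale used from now on.

4) *The authority of the next correction.* Let $k\ge2$, and consider the candidate $(1-\mu)\mathcal M_{k-1}+\mu\mathcal M_k$ with $0\le\mu\le1$. Start it at $(t_{k-1},x(t_{k-1}))$. Use the applied correction $\varphi_{k-1}$, then a correction $\varphi$, and zero corrections afterwards. Let $\Phi(\mu,\varphi)$ be its state at $t_f$. This is a $C^1$ map.

Both $\mathcal M_{k-1}$ and $\mathcal M_k$ satisfy (22), and so does their convex combination. Along the predicted trajectory, $\int\Lambda\,ds\le C$ because $\theta>0$. As long as all $\|\Delta_a\|\le1/2$, equation (21) satisfies (17) with $\delta=1$. Then (19) and (22) give

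$$\|\Delta_a\|\le C(\varepsilon+\tau)<1/2. \tag{23}$$

By continuity, (23) holds up to $t_f$. Applying (19) again, the error fields of $\mathcal M_{k-1}$ and $\mathcal M_k$ separately are bounded by $C(\varepsilon+\tau)$ along this trajectory.

Now let $\lambda\ne0$ solve the adjoint equation of (21) itself, and let $\lambda_f$ be its terminal value. By (10), (16), (20) and (23), each family $h^i_I=\langle\lambda,Z_{i,I}\rangle$ satisfies (11) with

$$|\omega|\le C(\varepsilon+\tau)\Lambda H.$$

Hence $H$ is everywhere comparable to its supremum $\bar H$ over $[t_{k-1},t_f]$. Parametrize $[t_k,t_{k+1}]$ by $s\in[0,1]$, and put $h=(h^1_\emptyset,\dots,h^m_\emptyset)$. Lemma 1, after absorbing $\omega$, gives

$$\int_0^1|h|\,ds\ge c\bar H.$$

Also $|h'|\le C\bar H$ on $[0,1]$. On each of the $L$ subintervals, let $\psi$ be a unit vector in the direction of $h$ at the left endpoint, chosen arbitrarily if $h$ vanishes there. Then $\int\psi\cdot h\ge(c-C/L)\bar H$. Fix $L$ large. The variational formula and (23) give

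$$\langle\lambda_f,\partial_\varphi\Phi\,\psi\rangle=\int_0^1\sum_i\psi_i\langle\lambda,Z_i+\Delta_i\rangle\,ds\ge c\bar H. \tag{24}$$

Similarly, $\langle\lambda_f,\partial_\mu\Phi\rangle$ is the integral of the pairing of $\lambda$ with the difference of the two candidates' right sides in (21). Thus

$$|\langle\lambda_f,\partial_\mu\Phi\rangle|\le C(\varepsilon+\tau)\bar H. \tag{25}$$

These inequalities hold for every $\lambda_f\neq0$. By (24), $\partial_\varphi\Phi$ is onto. By (24), (25) and convex separation, for small $\varepsilon+\tau_0$ there is a step function $\psi_0$ on the same partition with

$$\partial_\varphi\Phi\,\psi_0=-\partial_\mu\Phi,\qquad\|\psi_0\|_\infty\le\rho/2. \tag{26}$$

5) *Feasibility and arrival.* Fix a sufficiently small $\tau_0$. Let $x^*$ be the nominal trajectory with $d=0$, zero corrections and $x^*(t_f)=x_f$. The proof of (24) applies to it with $\Delta_a=0$. Its endpoint is therefore a submersion as a function of $\varphi_1$. By the implicit function theorem, step (b) is feasible for $k=1$ if $\Omega$ is a small ball around $x^*(t_0)$ and $\varepsilon$ is small.

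Suppose that step (b) has been performed at $t_{k-1}$, where $k\ge2$. Then $\Phi(0,0)=y$. The set

$$\{\mu\in[0,1]:\ \Phi(\mu,\varphi)=y\text{ for some correction with }\|\varphi\|_\infty\le\rho\mu\}$$

is compact and contains zero. If its maximum were less than one, the implicit function theorem would continue a solution to larger $\mu$ with initial derivative $\psi_0$. By (26), the constraint would be preserved, which is a contradiction.

Hence $\Phi(1,\varphi)=y$ has an admissible solution. The trajectory of $\mathcal M_k$ passes through the measured state $x(t_k)$, so this solution fulfils step (b) at $t_k$.

Finally, step (b) implies $|x(t_k)-y|\le C\tau_k^\kappa$. The input is integrable, so $x$ extends continuously to $t_f$, and $x(t_f)=y$. The last assertion of the theorem follows by taking the true plant equal to the nominal one and using Theorem 1. ∎

**Remark 1.** The bracket condition has simple forms in three cases.

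- For $r=0$ and $\theta=1$, dividing (9) by $\tau$ and letting $\tau\to0$ gives $|\langle\lambda,e_j\rangle|\le\Gamma\max_i|\langle\lambda,g_i\rangle|$. This is the matching condition with bounded coefficients.
- For a controllable linear system $\dot x=Ax+Bu+ed$, the columns of $e$ must lie in the sum of the images of $A^kB$ with $k+\theta\le r+1$.
- Give a bracket with $n_0$ drift fields and $n_1$ input fields the weight $n_0+\theta n_1$. If the $e_j$ span $\mathbb R^n$ at $x_f$, the condition says that the $Z_{i,I}$ of weight at most $r+1$ span there for $p=0$. All nearby plants then satisfy it uniformly.

**Remark 2.** The polynomial $p$ cannot be omitted from Definition 4. Take $\theta=1$ and

$$\dot x_1=u,\qquad\dot x_2=x_1+d,\qquad\dot x_3=x_1^2/2+x_1d.$$

Here $e=[g,f]$ has weight two, which suggests that $r=1$ suffices. However, $[g,f+ep]=e+p\,\partial_{x_3}$. For a constant $p\ne0$, the field $e$ is not in the span of the brackets of weight at most two. The brackets of weight at most three span $\mathbb R^3$, so the true threshold is $r=2$.

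**Remark 3.** For $\theta=1$, Theorem 2 respects a given input constraint. Suppose that $(t_f,x_f)$ is interior to the set of pairs $(t,x)$ that the undisturbed nominal system can reach from $x(0)$ with $|u|\le U$. Then $(t_0,x^*(t_0))$ is reachable for small $\tau_0$. The corresponding open-loop input enters $\Omega$ if the disturbance and the model error near its trajectory are sufficiently small. Exact arrival then needs neither a later deadline nor a larger input bound.

**Remark 4.** Remaining at $y$ under all small disturbances would require $f(y)+g(y)u+e(y)d=0$, and hence matching at $y$. Arrival is therefore the appropriate exact objective for unmatched disturbances. The control law uses exact measurements and updates that accumulate at $t_f$. Robustness to noise and computational efficiency are not claimed.

## 4. Applications to the spacecraft attitude control

Let $\ell=3-m$ be the number of missing torques, and put

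$$\theta=\frac{r+1-\ell}{\ell+1},\qquad\text{so that}\qquad\theta-1=\frac{r-2\ell}{\ell+1}. \tag{27}$$

This section constructs a global controller with this input order and proves that the order is optimal.

*4.1 The prescribed time controller for an unknown spacecraft*

**Theorem 3.** Let $r\ge0$ and $r>\ell-1$. Fix $t_f>0$ and a target $(R_f,w_f)$. There is a controller that uses the measured history of $(R,w)$, depends only on $m$, $r$, $t_f$ and the target, and has the following property. For every $(J,B)$ satisfying Assumption 1, every initial state and every $d$ with $\|d\|_r<\infty$,

$$R(t_f)=R_f,\qquad w(t_f)=w_f,\qquad|u(t)|\le C(t_f-t)^{(r-2\ell)/(\ell+1)}. \tag{28}$$

The constant $C$ may depend on the plant, the initial state and the disturbance.

**Proof.** The construction has three parts.

1) *The bracket condition.* Put $V_0=\operatorname{span}\{b_i\}$ and $V_{j+1}=V_j+\operatorname{span}Q(V_0,V_j)$. We claim that $V_\ell=\mathbb R^3$. For $m=2,3$, this is immediate from Assumption 1.

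For $m=1$, use principal axes, in which $Q(w,w)=(\alpha_1w_2w_3,\alpha_2w_3w_1,\alpha_3w_1w_2)$. Write $b=b_1=(y_1,y_2,y_3)$. Direct expansion gives

$$\det\big[b,\ Q(b,b),\ 2Q(b,Q(b,b))\big]=(\alpha_3y_2^2-\alpha_2y_3^2)(\alpha_1y_3^2-\alpha_3y_1^2)(\alpha_2y_1^2-\alpha_1y_2^2).$$

If the first factor vanishes, the span of $(1,0,0)$ and $(0,y_2,y_3)$ is a proper $Q$-invariant subspace containing $b$. The other factors are symmetric. Assumption 1 therefore makes the determinant nonzero, which proves the claim.

Regard $\bar d$ in (2) as the disturbance. Then the $e_j$ are the coordinate fields of $w$, which do not depend on $(J,B)$. For a constant vector $\zeta$ and every $p$,

$$[Z_0,(0,\zeta)]=-\tau\big(R\zeta^\times,2Q(w,\zeta)\big),\qquad[Z_i,[Z_0,(0,\zeta)]]=-2\tau^{1+\theta}\big(0,Q(b_i,\zeta)\big). \tag{29}$$

By the second identity, each $e_j$ is a constant combination of unscaled brackets of weight at most $\ell+(\ell+1)\theta=r+1$. This proves (9), with a constant that is locally uniform in $(J,B)$. The first identity supplies the attitude directions, so Assumption 2 holds at every state.

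2) *A controller for nearby plants and slow rotation.* Fix an admissible pair $\pi=(J,B)$. Apply Theorem 2 in a chart around $(R_f,0)$ to obtain a terminal control law and its open initial set $\Omega$.

The free rigid body motion is recurrent, and the Lie rank condition holds everywhere. By [11], a piecewise constant input therefore steers the undisturbed spacecraft between any two states in some finite time. In particular, each $(R_0,0)$ can be steered into $\Omega$. Since $SO(3)$ is compact, finitely many inputs suffice, each serving a compact set of attitudes. Initial intervals of zero torque give them a common duration.

Follow this transfer by the terminal law. Continuous dependence gives a controller $\mathcal C_\pi$ of some duration $T_\pi$, a neighborhood $P_\pi$ of $\pi$, and a number $\varepsilon_\pi>0$ with the following property. For every plant in $P_\pi$ and every initial attitude, it reaches $(R_f,w_f)$ whenever

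$$|w(0)|\le\varepsilon_\pi,\qquad|w_f|\le\varepsilon_\pi,\qquad\|\bar d\|_r\le\varepsilon_\pi. \tag{30}$$

Its torque is $O((T_\pi-t)^{\theta-1})$.

3) *The global controller.* Equation (1) is invariant under

$$t=t_f-\sigma(T_\pi-s),\qquad w\mapsto\sigma w,\qquad u\mapsto\sigma^2u,\qquad\bar d\mapsto\sigma^2\bar d. \tag{31}$$

For $\sigma\le1$, the transformed disturbance has norm at most $\sigma^2\|\bar d\|_r$.

Countably many sets $P_\pi$ cover all admissible plants. Enumerate the pairs $(\pi,M)$ formed by these $\pi$ and the positive integers $M$. A *trial* for $(\pi,M)$, started at $t'<t_f$, chooses $\sigma\in(0,1]$ with

$$\sigma T_\pi<t_f-t',\qquad\sigma M\big(1+|w(t')|+|w_f|\big)\le\varepsilon_\pi.$$

It applies zero torque until $t_f-\sigma T_\pi$, and then runs $\mathcal C_\pi$ in the variables (31). The trial is abandoned if the transfer misses $\Omega$, or if step (a) or (b) is infeasible at some update. The next trial starts at that instant, which is before $t_f$. The first trial starts at time zero.

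Along (1),

$$\Big|\frac d{dt}|Jw|\Big|\le|Bu|+|d|, \tag{32}$$

so solutions do not escape in finite time. Under zero torque, (32) gives $|w(t)|\le M_0(1+|w(t')|)$, where $M_0$ depends only on the true $J$, $d$ and $t_f$. Enlarge $M_0$ so that $M_0\ge\max(1,\|\bar d\|_r)$. If the true plant lies in $P_\pi$ and $M\ge M_0$, the transformed data satisfy (30), whenever the trial starts. That trial cannot be abandoned. Hence there is a last trial.

The last trial may belong to a different pair. Nevertheless, step (b) succeeds at all its updates, so the states at those updates converge to the target. Its torque is integrable, so the true state extends continuously to $t_f$ and equals the target there. Earlier trials use bounded torque and end before $t_f$. This proves (28). ∎

*4.2 The unavoidable singularity*

The next bound holds for each fixed target at rest, even if the controller knows the plant and measures the disturbance.

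**Theorem 4.** Let $(J,B)$ satisfy Assumption 1, let $r\ge0$ and $\varepsilon>0$, and fix any initial state. Suppose that a causal controller gives $w(t)\to0$ as $t\to t_f$ for every $d$ with $\|d\|_r\le\varepsilon$. Then $r>\ell-1$. Moreover, for at least one such disturbance,

$$\limsup_{\sigma\to0}\ \sigma^{-\theta}\int_{t_f-\sigma}^{t_f}|u|\,dt>0, \tag{33}$$

where $\theta$ is given by (27). In particular, the torque is not $o((t_f-t)^{\theta-1})$.

**Proof.** Let $\zeta$ be a unit vector, orthogonal to $V_{\ell-1}$ if $\ell\ge1$. The argument has two parts.

1) Fix the disturbance up to $t_f-\sigma$, and consider the two continuations $\bar d=0$ and $\bar d=\chi_\sigma\zeta$. In part 2, both will belong to the disturbance class. Put $a=c_0\sigma^{r+1}$. The two angular velocities agree at $t_f-\sigma$, and both tend to zero.

Let $\ell\ge1$, and let $A$ be the supremum of $|w|$ over both continuations. The input does not enter the $\zeta$-component of (2). Integrating this component and subtracting gives

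$$a\le\sum_{\text{two trajectories}}\int_{t_f-\sigma}^{t_f}|\zeta\cdot Q(w,w)|\,dt\le C\sigma A^2. \tag{34}$$

If $\ell=2$, let $w_\perp$ be the component of $w$ orthogonal to $b_1$. Integration backwards from $t_f$ gives $|w_\perp|\le C\sigma A^2+a\le C\sigma A^2$. Since $\zeta\cdot Q(b_1,b_1)=0$, we have $|\zeta\cdot Q(w,w)|\le CA|w_\perp|$. Thus (34) improves to $a\le C\sigma^2A^3$.

In both cases $a\le C\sigma^\ell A^{\ell+1}$. One continuation therefore has a time $t'\in[t_f-\sigma,t_f)$ with

$$|w(t')|\ge c\sigma^\theta. \tag{35}$$

If $\ell=0$, let $A$ instead be the larger of the two integrals $\int_{t_f-\sigma}^{t_f}|u|\,dt$. By (32), $|w|\le C(A+a)$. Integration of (2) then gives $a\le CA+C\sigma(A+a)^2$, so $A\ge ca$ for small $\sigma$. Since $\theta=r+1$, one continuation has a time $t'<t_f$ with

$$\int_{t_f-\sigma}^{t'}|u|\,dt\ge c\sigma^\theta. \tag{36}$$

2) Start with the zero disturbance and a small $\sigma_1$. At stage $j$, select the continuation and the time $t'_j$ supplied by part 1 for $\sigma_j$. Then choose $\sigma_{j+1}<\min(t_f-t'_j,\sigma_j/4)$.

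The selected bumps have disjoint supports. Their finite sums and their full sum $\bar d$ have norm at most $2\sup_\sigma\|\chi_\sigma\|_r$. For small $c_0$, all disturbances used in the construction therefore satisfy $\|d\|_r\le\varepsilon$. By causality, the trajectory for the full sum satisfies (35), or (36), at every stage.

For $\ell=0$, this proves (33). For $\ell\ge1$, inequality (35) and $w\to0$ force $\theta>0$, that is, $r>\ell-1$. Finally, (32) gives

$$c\sigma_j^\theta\le C\int_{t_f-\sigma_j}^{t_f}|u|\,dt+C\sigma_j^{r+1}.$$

Since $\theta<r+1$ in this case, (33) follows. ∎

Table 1 collects the consequences of Theorems 3 and 4.

**Table 1. Exact arrival at rest under three-axis disturbances of order $r$**

| Torques | Arrival can be guaranteed | With bounded torque | Optimal torque order |
|---|---|---|---|
| 3 | for all $r\ge0$ | for all $r\ge0$ | $(t_f-t)^r$ |
| 2 | if and only if $r>0$ | if and only if $r\ge2$ | $(t_f-t)^{(r-2)/2}$ |
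| 1 | if and only if $r>1$ | if and only if $r\ge4$ | $(t_f-t)^{(r-4)/3}$ |

For the Lipschitz disturbances of [2], losing one torque forces a worst-case singularity of order $(t_f-t)^{-1/2}$. Losing two torques makes guaranteed arrival at rest impossible, however large the remaining torque may be. If the disturbance has four bounded derivatives, one bounded torque is sufficient.

## 5. Conclusion

For smooth, strongly accessible control-affine systems, one bracket inequality characterizes local prescribed time arrival under small disturbances. It relates the smoothness of the disturbance to the order of the input, and it remains sufficient under small model errors that preserve it. For controllable rigid spacecraft, it leads to a global controller that needs no inertia, torque axes or disturbance bound, and whose torque order is optimal for a target at rest. The best accuracy under measurement noise and an efficient realization of steps (a) and (b) are not addressed here.
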